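# InertiaPCA: exact dimension bounds and optimal algorithms for online PCA in the spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online principal component analysis (PCA) replaces each vector of a stream by a short code before the next vector arrives. The codes are judged by how well one linear map recovers the data from them. In the spectral norm, Karnin and Liberty (2015) reach squared error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ with codes of length $O(k/\varepsilon)$ if the error level is given, and $O(k\varepsilon^{-2}\log n)$ if it is not. Offline, length $k$ suffices. We show that none of this overhead in dimension is necessary. Given an error level, our deterministic algorithm InertiaPCA meets it with exactly as many coordinates as offline PCA, on every stream and at every time. Given a dimension $k$, a variant has error at most $(1+\varepsilon)\sigma_{k+1}$ with $k$ coordinates. This also determines the optimal deterministic competitive ratio in every Schatten norm. Finally, we solve the stricter problem in which the reconstructions are irrevocable too. There, the optimal dimension is the largest $m$ for which the geometric mean of $\sigma_1,\dots,\sigma_m$ exceeds the permitted error.

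## 1. Introduction

PCA often prepares the input of another learning algorithm. If that algorithm runs online, each data point must be reduced on arrival. We study the formulation of this task due to Karnin and Liberty [11].

Arbitrary vectors $x_1,\dots,x_n\in\mathbb R^d$ arrive one at a time. After seeing $x_t$, the algorithm outputs a code $y_t\in\mathbb R^{\ell_t}$, which it can never revise. The dimension $\ell_t$ may grow, in which case earlier codes are padded with zeros. With $X_t=[x_1,\dots,x_t]$ and $Y_t=[y_1,\dots,y_t]$, the error at time $t$ is

$$
\min_D\|X_t-DY_t\|=\|E_t\|,\qquad E_t:=X_t(I-Y_t^\dagger Y_t),\tag{1.1}
$$

where $\|\cdot\|$ is the spectral norm. We call $D$ a decoder. The equality in (1.1) holds in every unitarily invariant norm, because $E_t=(X_t-DY_t)(I-Y_t^\dagger Y_t)$ for all $D$.

The spectral norm measures what a downstream linear learner loses. For every linear predictor $\theta$ on the data, there is a linear predictor on the codes whose vector of predictions is within $\|E_t\|\|\theta\|$ of that of $\theta$.

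By the Eckart–Young theorem, $\ell$ coordinates cannot give error below $\sigma_{\ell+1}(X_t)$, even offline. The online guarantees of [11] need many more coordinates, and they lose an additive term proportional to $\sigma_1^2$. To our knowledge they have been neither improved nor shown to be necessary. We determine the optimal dimension exactly.

### 1.1. Motivating examples

Fix $q>1$, let $a_t=(q^t-q^{t-1})^{1/2}$, and take a stream with Gram matrix $X_n^TX_n=I+aa^T$. All singular values but the first equal $1$. The leading $t\times t$ minor of the Gram matrix is $q^t$, so each $x_t$ has squared distance $q$ from the span of its predecessors.

An algorithm that projects onto a growing subspace of the data seen so far must therefore add a direction at every step to keep the squared error below $q$. It ends with $n$ coordinates. Yet the scalar codes $y_t=a_t/a_1$ have error $1$. They are also available online, since $y_t=\langle x_1,x_t\rangle/(q-1)$ for $t\ge2$. The direction $x_1$ is poor for reconstructing the data, but it is an ideal direction along which to measure them.

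Keeping the largest component at each step does not work either. Let $x_1=2e_1$ and $x_2=x_3=\dots=e_2$. The rank-one incremental SVD keeps $e_1$ forever, and its error is unbounded. For squared error $4$, our algorithm waits until an eigenvalue of $X_tX_t^T$ exceeds $4$, which happens at the fifth copy of $e_2$. It then opens one coordinate, and $E_tE_t^T=4I$ from that time on.

### 1.2. Contributions

We obtain

- an algorithm that meets any prescribed error with exactly the offline dimension (Theorem 3.1);
- an algorithm that, for any prescribed dimension, comes within a factor $1+\varepsilon$ of the offline error (Theorem 3.2);
- the exact deterministic competitive ratio in every Schatten norm (Theorem 3.3); and
- the exact optimal dimension, for every spectrum, when reconstructions are irrevocable (Theorem 3.4). Even under this restriction, the bound $O(k\varepsilon^{-2}\log n)$ improves to $O(k\varepsilon^{-1}\log n)$.

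Section 4 gives the algorithms, including a well-conditioned version and a version with small memory. The proofs are in Section 6.

### 1.3. Notation

Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are in decreasing order. Singular values, and eigenvalues of positive semidefinite matrices, are extended by zeros. We write $n_+(G)$ for the number of positive eigenvalues of a symmetric matrix $G$, $\preceq$ for the semidefinite order, $\dagger$ for the pseudoinverse, and $\|\cdot\|_{S_p}$ for the Schatten $p$-norm. We set $C_t=X_tX_t^T$ and $\log_+=\max\{\log,0\}$. Arithmetic is exact.

## 2. Review of related work

### 2.1. Spectral error

Karnin and Liberty [11] give two deterministic algorithms. The first receives $\Delta$ and has squared error not much larger than $\Delta$. It uses $O(k/\varepsilon)$ coordinates whenever $\Delta\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2$. The second receives $k$ and $\varepsilon$, and has squared error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$. It uses $O(k\varepsilon^{-2}\log n)$ coordinates when the norms of the inputs are polynomially related. Both project onto a growing orthonormal basis.

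### 2.2. Frobenius error

Boutsidis, Garber, Karnin and Liberty [3] introduced the online embedding problem and obtained additive error $\varepsilon\|X_n\|_F^2$ with $O(k/\varepsilon^2)$ coordinates. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam [2] obtained relative error $1+\varepsilon$ with $k/\varepsilon^2$ coordinates, up to polylogarithmic factors; see also [4]. These algorithms have orthonormal decoders.

With a general decoder, a random projection to $O(k/\varepsilon)$ dimensions gives relative Frobenius error on a stream fixed in advance [5, 13]. The regret model of [16] and the recourse model of [17] are different problems, since there the algorithm outputs subspaces that it may later replace.

### 2.3. Inertia, completions and volumes

Our tools are classical. The closest work in technique is van der Veen's Schur method [15]. It uses an indefinite factorization of $XX^T-\Delta I$ to describe the approximants of least rank within a given spectral distance, and it updates their column space as data arrive. We use the same shifted matrix. What we need in addition is a right factor whose past entries never change.

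Theorem 3.4 uses the norm-preserving completion of Parrott [12] and of Davis, Kahan and Weinberger [6], applied column by column as in Arveson's distance formula [1]. Bounding the number of greedy steps by a determinant is an idea found in [7] and [2]. The ratio in Theorem 3.3 has the form familiar from Frequent Directions [8], and its lower bound imitates the paging adversary of Sleator and Tarjan [14].

## 3. Main theoretical results: the optimal dimension of an online embedding

All our algorithms are deterministic, so the upper bounds also hold for streams chosen adaptively.

### 3.1. Prescribing the error

**Theorem 3.1.** *For every $\Delta>0$, every stream and every $t$, Algorithm 1 satisfies*

$$
\|E_t\|^2\le\Delta\qquad\text{and}\qquad \ell_t=\#\{i:\sigma_i(X_t)^2>\Delta\}.
$$

No offline method reaches this error with fewer coordinates. The theorem needs no spectral gap and no bound on the norms of the inputs.

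### 3.2. Prescribing the dimension

**Theorem 3.2.** *For every $\ell\ge1$ and $\varepsilon\in(0,1]$, Algorithm 3 outputs codes in $\mathbb R^\ell$ such that, for all $t$,*

$$
\|E_t\|\le(1+\varepsilon)\,\sigma_{\ell+1}(X_t).
$$

*If $\operatorname{rank}X_n>\ell$, let $\sigma_*$ be the first nonzero value of $\sigma_{\ell+1}(X_t)$ and let $\kappa=\sigma_1(X_n)/\sigma_*$. Then*

$$
\log\frac{\sigma_1(Y_n)}{\sigma_\ell(Y_n)}=O\!\left(\varepsilon^{-1}\log^2(2\ell\kappa/\varepsilon)\right).\tag{3.1}
$$

Thus $\varepsilon$ affects the numerical range of the codes, but not their length. Some such effect is unavoidable.

*Remark 3.1.* Take $\ell=1$ and orthogonal inputs with $\|x_t\|^2=q^t$, where $q>1$. Suppose that an algorithm ensures $\|E_t\|^2\le(1+\xi)\sigma_2(X_t)^2$ for all $t$. Then $y_1\neq0$. Testing $E_t$ on $y_te_{t-1}-y_{t-1}e_t\in\ker Y_t$ gives

$$
(q-1-\xi)\,y_{t-1}^2\le\xi\, y_t^2 .
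$$

So $\xi=0$ is impossible. For $\xi>0$ and $q=1+3\xi$, we get $|y_n/y_1|\ge2^{(n-1)/2}=\kappa^{\log2/\log q}$. Codes of similar inputs may thus have to differ in size by a factor $\kappa^{\Omega(1/\xi)}$.

### 3.3. Other Schatten norms

For $1\le k\le\ell$, let $[X]_k$ be the rank-$k$ truncated SVD of $X$. Let $c_p(k,\ell)$ be the infimum of all $c$ for which some deterministic algorithm with $\ell$ coordinates ensures

$$
\|E_n\|_{S_p}\le c\,\|X_n-[X_n]_k\|_{S_p}
$$

on all streams, in all dimensions $d$.

**Theorem 3.3.** *For $1\le p\le\infty$,*

$$
c_p(k,\ell)=\left(\frac{\ell+1}{\ell+1-k}\right)^{1/p}.
$$

*Algorithm 3 is within a factor $1+\varepsilon$ of this ratio for all $k$ and $p$ at once.*

For example, a deterministic algorithm can come within a factor $1+\xi$ of the optimal squared Frobenius error if $\ell+1>k+k/\xi$, and cannot if $\ell+1<k+k/\xi$.

### 3.4. Irrevocable reconstructions

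Call an algorithm *committed* if it outputs a reconstruction $\tilde x_t\in\mathbb R^d$ at time $t$. Its error is $\|X_t-\tilde X_t\|$, and its dimension is $\operatorname{rank}\tilde X_t$. Gram–Schmidt turns it into an online embedding with an orthonormal decoder. Every algorithm that projects onto a growing subspace is committed.

For a spectrum $\sigma=(\sigma_1,\sigma_2,\dots)$, define

$$
g_\Delta(\sigma)=\max\{m\ge1:\ \sigma_1^2\cdots\sigma_m^2>\Delta^m\},
$$

with $g_\Delta(\sigma)=0$ if there is no such $m$.

**Theorem 3.4.**

*(a) Given $\Delta>0$, the committed Algorithm 4 has squared error at most $\Delta$ and dimension at most $g_\Delta(\sigma(X_t))$, for all $t$.*

*(b) Given $k\ge1$, $\varepsilon>0$ and $\nu>0$ instead, it has error at most $(1+\varepsilon)\max\{\sigma_{k+1}(X_t),\nu\}$ and dimension at most*

$$
\frac{1}{\log(1+\varepsilon)}\sum_{i=1}^k\log_+\frac{\sigma_i(X_t)}{\nu},\tag{3.2}
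$$

*for all $t$.*

*(c) Fix $\Delta>0$ and $s_1\ge\dots\ge s_n>0$. For each $d>n$ there is a random $X_n\in\mathbb R^{d\times n}$ with singular values $s$ and the following property. Every committed algorithm, even a randomized one that knows $s$, has probability $O(1/d)$ of achieving both squared error at most $\Delta$ and dimension below $g_\Delta(s)$. The implied constant depends only on $s$ and $\Delta$.*

Commitment therefore replaces $\sigma_m$ by the geometric mean $(\sigma_1\cdots\sigma_m)^{1/m}$ in Theorem 3.1.

If $\Delta\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2$, the inequality of arithmetic and geometric means gives $g_\Delta<k/\varepsilon$. This order is attained, for small $\varepsilon$, when $k$ squared singular values equal $2$ and sufficiently many others equal $1$. So the first bound of [11] has the optimal worst-case order among committed algorithms.

The second bound does not. Apply part (b) with $\varepsilon/3$ in place of $\varepsilon\le1$ and with $\nu=\sqrt\varepsilon\|x_1\|/2$. The squared error is at most $\sigma_{k+1}^2+\varepsilon\sigma_1^2$. For polynomially related input norms, the dimension is at most $\min\{n,O(k\varepsilon^{-1}\log(n/\varepsilon))\}=O(k\varepsilon^{-1}\log n)$.

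Bound (3.2) is optimal to within one coordinate whenever it exceeds $k$. To see this, apply part (c) with $\Delta=(1+\varepsilon)^2\nu^2$ to a spectrum whose first $k$ entries are followed by many copies of $\nu$.

## 4. InertiaPCA: opening a coordinate when an eigenvalue crosses the threshold

### 4.1. The basic algorithm

The algorithm watches the inertia of $G_t=C_t-\Delta I$. Whenever $G_t$ gains a positive eigenvalue, it stores one measurement vector, which it never updates or orthogonalizes.

> **Algorithm 1 (InertiaPCA).** Input: $\Delta>0$. Start with an empty matrix $W$. At time $t$:
>
> 1. If $n_+(G_t)=n_+(G_{t-1})$, output $y_t=W^Tx_t$.
> 2. Otherwise, output $y_t=\begin{bmatrix}W^Tx_t\\1\end{bmatrix}$, and then append the column $w=G_t^\dagger x_t$ to $W$.

### 4.2. Conditioning

The vector $G_t^\dagger x_t$ can be large when an eigenvalue of $C_t$ is close to $\Delta$. To prevent this, we feed each input gradually. When an eigenvalue approaches the threshold, we lift it to the other side.

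> **Algorithm 2 (stable InertiaPCA).** Input: $\ell\ge1$, $\beta>0$, $\eta\in(0,1]$. Set $\gamma=\eta\beta/(2\ell+1)$ and $\tau=\beta+2\ell\gamma$. Start with $A=0$, $m=0$ and an empty matrix $U$. On input $x$:
>
> 1. Set $\rho=1$ and $y=U^Tx$.
> 2. While $\lambda_{m+1}(A+\rho xx^T)>\tau$:
>    - find $\theta\in[0,\rho)$ with $\lambda_{m+1}(A+\theta xx^T)=\tau$, and a corresponding unit eigenvector $u$;
>    - set $A\leftarrow A+\theta xx^T+2\gamma uu^T$, $\rho\leftarrow\rho-\theta$ and $m\leftarrow m+1$;
>    - append $u$ to $U$, and append the entry $\rho\,u^Tx$ to $y$.
> 3. Set $A\leftarrow A+\rho xx^T$ and output $y$.

**Proposition 4.1.** *As long as $\sigma_{\ell+1}(X_t)^2\le\beta$, Algorithm 2 uses at most $\ell$ coordinates, $\|Y_t\|\le\sqrt\ell\,\|X_t\|$, and some decoder $D$ satisfies*

$$
\|X_t-DY_t\|^2\le(1+\eta)\beta,\qquad\|D\|^2\le12\ell/\eta .
$$

### 4.3. An unknown error level

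When $\sigma_{\ell+1}(X_t)$ outgrows the current threshold, we restart. The part of the past that the old codes capture is summarized in $\ell$ vectors, which we encode again. A change of coordinates then makes the new codes agree with those already output.

> **Algorithm 3 (InertiaPCA with fixed dimension).** Input: $\ell\ge1$, $\varepsilon\in(0,1]$. Set $\eta=\varepsilon/3$ and $\beta=0$. All codes are padded to length $\ell$. While $\operatorname{rank}X_t\le\ell$, output the coordinates of $x_t$ in the Gram–Schmidt basis of the data. At each later time $t$:
>
> 1. If $\sigma_{\ell+1}(X_t)^2>\beta$, restart:
>    - set $\beta=(1+\varepsilon)\sigma_{\ell+1}(X_t)^2$ and $\delta=\sqrt{\eta^3\beta/(48\ell)}$;
>    - set $S=Y_{t-1}Y_{t-1}^T$ and $B=X_{t-1}Y_{t-1}^TS^{-1/2}$;
>    - start a new copy of Algorithm 2 with input $(\ell,\beta,\eta)$ and initial matrix $A=C_{t-1}-BB^T$;
>    - feed it the $\ell$ columns of $B$, and collect their codes in $\Theta\in\mathbb R^{\ell\times\ell}$;
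>    - obtain $\tilde\Theta$ by raising each singular value of $\Theta$ that is below $\delta$ to $\delta$.
> 2. Feed $x_t$ to the current copy, receive its code $z_t$, and output $y_t=S^{1/2}\tilde\Theta^{-1}z_t$.

A restart needs only the running sums $C_t$, $X_tY_t^T$ and $Y_tY_t^T$. The stream itself is not stored.

### 4.4. Limited memory

The algorithms above store $d\times d$ matrices. As in [11], one can use a sketch instead. Let $\tilde C_0=0$, and let $\tilde C_t$ be any matrices computed online with

$$
0\preceq\tilde C_t\preceq\tilde C_{t-1}+x_tx_t^T .\tag{4.1}
$$

Frequent Directions [8] with $r$ rows produces such matrices of rank at most $r$. They satisfy $\|C_t-\tilde C_t\|\le\|X_t-[X_t]_j\|_F^2/(r-j)$ for all $j<r$.

**Proposition 4.2.** *Let $\ell\ge1$ and $\alpha>0$. Given a sketch of rank at most $r$ satisfying (4.1), one can output codes in $\mathbb R^\ell$ online, storing $O((d+\ell)(r+\ell))$ numbers, so that for all $t$*

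$$
\|E_t\|^2\le\sigma_{\ell+1}(X_t)^2+\|C_t-\tilde C_t\|+\alpha .
$$

The algorithm is given with the proof. We claim no conditioning bound for it.

### 4.5. The committed algorithm

The committed algorithm grows a subspace greedily, but it does not project onto it. It chooses the point of the subspace whose error fits into the room left by the earlier errors.

> **Algorithm 4.** Input: thresholds $0<\Delta_1\le\Delta_2\le\cdots$, with $\Delta_t$ known at time $t$. Start with an empty matrix $U$, and write $Q=I-UU^T$ for the current $U$. At time $t$:
>
> 1. While $\|QX_t\|^2>\Delta_t$, append a top left singular vector of $QX_t$ to $U$.
> 2. Set $K=\Delta_tI-(X_{t-1}-\tilde X_{t-1})(X_{t-1}-\tilde X_{t-1})^T$.
> 3. Output $\tilde x_t=x_t-K(QKQ)^\dagger x_t$.

For Theorem 3.4(a) we take $\Delta_t=\Delta$. For part (b) we take $\Delta_t=(1+\varepsilon)^2\nu_t^2$, where $\nu_t=\max\{\sigma_{k+1}(X_t),\nu\}$.

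## 5. Conclusion

In the spectral norm, irrevocable codes need no more dimensions than offline PCA. Irrevocable reconstructions do, and geometric means of the singular values give the exact number.

We have not settled the intermediate model of [3], in which the decoder is chosen in hindsight but must have orthonormal columns. For spectral error, its optimal dimension lies between those of Theorems 3.1 and 3.4. It would also be useful to combine the conditioning of Proposition 4.1 with the memory bound of Proposition 4.2.

## 6. Proofs

We use one identity repeatedly. Let $\Gamma\succeq0$, $N=XY^T$, $M=YY^T+\Gamma\succ0$ and $D=NM^{-1}$. Expanding the product gives

$$
(X-DY)(X-DY)^T+D\Gamma D^T=XX^T-NM^{-1}N^T.\tag{6.1}
$$

### 6.1. Proof of Theorem 3.1

We start with two standard facts about inertia.

**Lemma 6.1.** *Let $G$ be symmetric and $G'=G+xx^T$. If $n_+(G')>n_+(G)$, then $n_+(G')=n_+(G)+1$, and $w=G'^\dagger x$ satisfies $G'w=x$ and $x^Tw\ge1$.*

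*Proof.* Let $\mathcal P$ be the span of the eigenvectors of $G'$ with positive eigenvalues. Suppose that some $z\in\ker G'$ has $x^Tz\ne0$. The space $(\mathcal P+\mathbb Rz)\cap x^\perp$ has dimension $n_+(G')$ and does not contain $z$, so $G'$ is positive definite on it. The forms $G$ and $G'$ agree there, which contradicts $n_+(G)<n_+(G')$. Hence $x\perp\ker G'$, and $G'w=x$.

Eliminating with either diagonal block shows that $\begin{bmatrix}G'&x\\x^T&1\end{bmatrix}$ is congruent both to $G\oplus(1)$ and to $G'\oplus(1-x^Tw)$. By Sylvester's law of inertia,

$$
n_+(G)+1=n_+(G')+\mathbf 1\{x^Tw<1\}.
$$

The remaining claims follow. ∎

**Lemma 6.2.** *Let $G$ be symmetric, let $W$ have $n_+(G)$ columns, and suppose that $M=W^TGW\succ0$. Then $G\preceq GWM^{-1}W^TG$.*

*Proof.* Given $z$, put $z'=z-WM^{-1}W^TGz$. Then $W^TGz'=0$ and

$$
z'^TGz'=z^T(G-GWM^{-1}W^TG)z.
$$

If this number were positive, $[W,z']^TG[W,z']$ would be positive definite of order $n_+(G)+1$, which is impossible. ∎

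Let $W_t$ be the matrix $W$ after step $t$. Since $n_+(G_0)=0$ and $n_+(G_t)$ is nondecreasing, Lemma 6.1 shows that $W_t$ has $\ell_t=n_+(G_t)$ columns. This is the claimed dimension.

Let $\Gamma_t$ be the diagonal matrix with one entry $x_s^Tw-1$ for each column $w$ of $W_t$, where $s$ is the time at which $w$ was appended. By Lemma 6.1, $\Gamma_t\succeq0$. We claim that $Y_t$ has full row rank and that

$$
X_tY_t^T=G_tW_t,\qquad Y_tY_t^T+\Gamma_t=W_t^TG_tW_t.\tag{6.2}
$$

This is vacuous at $t=0$. For the inductive step, write $x=x_t$ and $W=W_{t-1}$.

If no column is appended, both sides of the first identity increase by $xx^TW$, and both sides of the second increase by $W^Txx^TW$. Full row rank is preserved.

If $w$ is appended, then

$$
Y_t=\begin{bmatrix}Y_{t-1}&W^Tx\\0&1\end{bmatrix},
$$

which has full row rank. The old blocks in (6.2) change as before. The new column of $X_tY_t^T$ is $x=G_tw$. The new off-diagonal block of $Y_tY_t^T$ is $W^Tx=W^TG_tw$. The new diagonal entry of $Y_tY_t^T+\Gamma_t$ is $x^Tw=w^TG_tw$. This proves (6.2).

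Now $M=Y_tY_t^T+\Gamma_t$ is positive definite. With $N=X_tY_t^T$, Lemma 6.2 and (6.2) give $G_t\preceq NM^{-1}N^T$. By (6.1), the decoder $D=NM^{-1}$ satisfies

$$
(X_t-DY_t)(X_t-DY_t)^T+D\Gamma_tD^T\preceq C_t-G_t=\Delta I.\tag{6.3}
$$

In particular, $\|E_t\|^2\le\Delta$. ∎

### 6.2. Proof of Proposition 4.1

Throughout Algorithm 2, the matrix $A$ has $m$ eigenvalues that are at least $\tau+2\gamma$, and its other eigenvalues are at most $\tau$. Indeed, if this holds and the loop is entered, then $\theta$ exists by continuity. Adding $\theta xx^T$ preserves the property. Adding $2\gamma uu^T$ moves one eigenvalue from $\tau$ to $\tau+2\gamma$ and fixes the others. Step 3 preserves the property because the loop test has failed. The loop terminates, since $m\le d$.

*Dimension and size.* At every loop test,

$$
A+\rho xx^T=C_t+2\gamma UU^T\preceq C_t+2\gamma mI.
$$

If $m=\ell$, the $(\ell+1)$st eigenvalue of this matrix is at most $\beta+2\gamma\ell=\tau$, so no further coordinate is opened. Row $j$ of $Y_t$ is $u_j^TX_t$ with its entries multiplied by numbers in $[0,1]$. Hence $\|Y_t\|\le\|Y_t\|_F\le\sqrt\ell\,\|X_t\|$.

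*Error.* Form a refined stream $\hat X$ from the vectors whose outer products are added to $A$. These are, in order, $\sqrt\theta\,x$ and $\sqrt{2\gamma}\,u$ for each pass through the loop, and $\sqrt\rho\,x$ for step 3. Run Algorithm 1 on $\hat X$ with

$$
\Delta=\tau+\gamma=(1+\eta)\beta,
$$

and let $\hat Y$ be its output.

By the eigenvalue property, it opens coordinates exactly at the columns $\sqrt{2\gamma}\,u$. Just after such a column, $(A-\Delta I)u=\gamma u$. The stored vector is therefore $w=\sqrt{2/\gamma}\,u$, and the new entry of $\Gamma$ is $2-1=1$. So $\Gamma=I$, and (6.3) gives a matrix $\hat D$ with

$$
\|\hat X-\hat D\hat Y\|^2\le\Delta,\qquad\|\hat D\|^2\le\Delta .
$$

Let column $s$ of a matrix $H$ contain the coefficients $\sqrt\theta,\dots,\sqrt\rho$ at the pieces of $x_s$, and zeros elsewhere. The squares of these coefficients sum to one. Thus $H$ has orthonormal columns and $\hat XH=X_t$.

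Entry $(j,s)$ of $\hat YH$ is $w_j^Tx_s$ times the fraction of $x_s$ fed after coordinate $j$ was opened. That is, $\hat YH=\sqrt{2/\gamma}\,Y_t$. The decoder $D=\sqrt{2/\gamma}\,\hat D$ therefore has squared error at most $\Delta$, and

$$
\|D\|^2\le\frac{2\Delta}{\gamma}=\frac{2(1+\eta)(2\ell+1)}{\eta}\le\frac{12\ell}{\eta}.\qquad∎
$$

### 6.3. Proof of Theorem 3.2

Let $t_0$ be the first time at which the rank is $\ell+1$. Before $t_0$, or always if there is no such time, $E_t=0$. The matrices $Y_{t_0-1}$ and $X_{t_0-1}$ have the same nonzero singular values. By interlacing, $\sigma_\ell(X_{t_0-1})\ge\sigma_{\ell+1}(X_{t_0})=\sigma_*$. Hence

$$
\sigma_\ell(Y_t)\ge\sigma_*\qquad\text{for all }t\ge t_0-1,\tag{6.4}
$$

and $S$ is invertible at every restart.

We prove by induction on the restarts that $\|E_s\|^2\le(1+\varepsilon)\beta$, where $\beta$ is the value in force at time $s$. Since $\beta\le(1+\varepsilon)\sigma_{\ell+1}(X_s)^2$, this gives the error bound.

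Consider a restart at time $t$, and let $s\ge t$ precede the next restart. The matrix $O_2=Y_{t-1}^TS^{-1/2}$ has orthonormal columns. Complete it to an orthogonal matrix $[O_1,O_2]$. Then $B=X_{t-1}O_2$ and

$$
C_{t-1}-BB^T=(X_{t-1}O_1)(X_{t-1}O_1)^T=E_{t-1}E_{t-1}^T .
$$

By induction and the restart test, this matrix has norm at most $(1+\varepsilon)\beta_{\rm old}<\beta$. So the new copy of Algorithm 2 starts in exactly the state that it would reach by reading the columns of $X_{t-1}O_1$. On those columns it would open no coordinate.

In effect, the copy reads $[X_{t-1}O_1,\ X_{t-1}O_2,\ x_t,\dots,x_s]$ and outputs $[0,\ \Theta,\ z_t,\dots,z_s]$. Its input has the singular values of $X_s$, and $\sigma_{\ell+1}(X_s)^2\le\beta$. Apply Proposition 4.1 and undo the rotation. For $F=[\Theta O_2^T,z_t,\dots,z_s]$, we obtain $\|F\|\le\sqrt\ell\,\|X_s\|$ and a matrix $D$ with

$$
\|X_s-DF\|\le\sqrt{(1+\eta)\beta},\qquad\|D\|\le\sqrt{12\ell/\eta}.
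$$

Put $\tilde F=[\tilde\Theta O_2^T,z_t,\dots,z_s]$, so that $\|\tilde F-F\|\le\delta$. Since $Y_{t-1}=S^{1/2}O_2^T$, the codes actually output satisfy

$$
Y_s=S^{1/2}\tilde\Theta^{-1}\tilde F.\tag{6.5}
$$

Thus $Y_s$ and $\tilde F$ have the same row space, and

$$
\|E_s\|\le\|X_s-D\tilde F\|\le\sqrt{(1+\eta)\beta}+\tfrac\eta2\sqrt\beta\le(1+\eta)\sqrt\beta .
$$

As $(1+\eta)^2\le1+3\eta=1+\varepsilon$, the induction is complete.

For (3.1), equation (6.5) and $\beta\ge\sigma_*^2$ give

$$
\|Y_s\|\le\|Y_{t-1}\|\left(1+\frac{\sqrt\ell\,\|X_s\|}{\delta}\right)\le\|Y_{t-1}\|\left(1+36\,\ell\kappa\,\varepsilon^{-3/2}\right).
$$

Between consecutive restarts, $\sigma_{\ell+1}^2$ grows by a factor greater than $1+\varepsilon$. So there are at most $1+2\log\kappa/\log(1+\varepsilon)$ restarts. Together with $\|Y_{t_0-1}\|\le\sigma_1(X_n)$ and (6.4), this proves (3.1). ∎

### 6.4. Proof of Theorem 3.3

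*Upper bound.* The case $p=\infty$ follows from Theorem 3.2. Let $p<\infty$, write $\sigma_i=\sigma_i(X_n)$, and put $\mathrm{OPT}=\sum_{i>k}\sigma_i^p$. Since $E_n$ is $X_n$ times an orthogonal projection,

$$
\sigma_i(E_n)\le\min\{\sigma_i,\ (1+\varepsilon)\sigma_{\ell+1}\}.
$$

Therefore

$$
(1+\varepsilon)^{-p}\|E_n\|_{S_p}^p\le\ell\sigma_{\ell+1}^p+\sum_{i>\ell}\sigma_i^p\le k\sigma_{\ell+1}^p+\mathrm{OPT}\le\frac{\ell+1}{\ell+1-k}\,\mathrm{OPT}.
$$

The last step uses $\mathrm{OPT}\ge(\ell+1-k)\sigma_{\ell+1}^p$.

*Lower bound.* Fix a deterministic algorithm, take $d=\ell+1$, and write $P_t=Y_t^\dagger Y_t$. The matrix $X_{t-1}P_{t-1}$ has rank at most $\ell$. Let $x_t$ be a unit vector orthogonal to its range.

The row space of $Y_t$ lies in the direct sum of the row space of $Y_{t-1}$ and $\mathbb Re_t$. Hence

$$
\|X_tP_t\|\le\big\|[X_{t-1}P_{t-1},\,x_t]\big\|=\max\{\|X_{t-1}P_{t-1}\|,1\}.
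$$

By induction, $\|X_nP_n\|\le1$, and so $\|E_n\|_{S_p}\ge\|X_n\|_{S_p}-\ell^{1/p}$. Moreover, $\|X_n\|_{S_p}\ge\|X_n\|\ge\sqrt{n/(\ell+1)}$.

On the other hand, $X_n$ has at most $\ell+1$ nonzero singular values, so

$$
\|X_n-[X_n]_k\|_{S_p}\le\left(\frac{\ell+1-k}{\ell+1}\right)^{1/p}\|X_n\|_{S_p}.
$$

Letting $n\to\infty$ completes the proof. ∎

### 6.5. Proof of Theorem 3.4

*Error in (a) and (b).* Put $R_t=X_t-\tilde X_t$. We show by induction that $R_tR_t^T\preceq\Delta_tI$ and that $\tilde x_t$ lies in the range of the current $U$.

By induction, $K\succeq0$ and $QR_{t-1}=QX_{t-1}$. After step 1 we have $QC_tQ\preceq\Delta_tQ$. With $L=QK^{1/2}$, this says

$$
(Qx_t)(Qx_t)^T\preceq QKQ=LL^T .
$$

Thus $Qx_t$ lies in the range of $L$. Multiplying by $L^\dagger$ on the left and by its transpose on the right shows that $h=L^\dagger Qx_t$ has norm at most one.

The new error is $e=x_t-\tilde x_t=K(QKQ)^\dagger x_t=K^{1/2}h$. Hence $ee^T\preceq K$, which is the inequality $R_tR_t^T\preceq\Delta_tI$. Also $Qe=Lh=Qx_t$, so $Q\tilde x_t=0$.

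It remains to bound the number $m$ of columns of $U$. It suffices to do so at the final time $n$, and we may assume $m\ge1$.

*A triangular compression.* Suppose that $u_j$ is appended at time $t_j$, and let $Q_{j-1}$ be the projection $Q$ just before. Let $b_j=\|Q_{j-1}X_{t_j}\|$, so that $b_j^2>\Delta_{t_j}$. Let $v_j$ be the right singular vector paired with $u_j$, padded with zeros. Then $Q_{j-1}X_nv_j=b_ju_j$, and hence $X_nv_j\in\operatorname{span}(u_1,\dots,u_j)$.

For $i<j$, the vector $v_i$ is therefore in the kernel of $Q_{j-1}X_{t_j}$, whereas $v_j$ is in its row space. So the $v_j$ are orthonormal. It follows that

$$
T_j=[u_1,\dots,u_j]^T\,X_n\,[v_1,\dots,v_j]
$$

is upper triangular with diagonal $b_1,\dots,b_j$. It involves only the first $t_j$ columns of $X_n$, so $\sigma_i(T_j)\le\sigma_i(X_{t_j})$ for all $i$.

*Dimension in (a).* We have

$$
\Delta^m<(\det T_m)^2\le\prod_{i\le m}\sigma_i(X_n)^2,
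$$

so $m\le g_\Delta(\sigma(X_n))$.

*Dimension in (b).* For $0\le r<j$, compress $T_j$ to the top $r$ left and right singular vectors of $T_{j-1}$, together with the last coordinate. The result is triangular with diagonal $\sigma_1(T_{j-1}),\dots,\sigma_r(T_{j-1}),b_j$. Hence

$$
\prod_{i\le r+1}\sigma_i(T_j)\ge b_j\prod_{i\le r}\sigma_i(T_{j-1}).\tag{6.6}
$$

For $z>0$, define

$$
\Psi(T,z)=\prod_i\max\{1,\sigma_i(T)/z\}=\max_{r\ge0}\ z^{-r}\prod_{i\le r}\sigma_i(T).
$$

With $z=\nu_{t_j}$, inequality (6.6) and $b_j>(1+\varepsilon)z$ give $\Psi(T_j,z)>(1+\varepsilon)\Psi(T_{j-1},z)$. Neither $T_j$ nor $T_{j-1}$ has more than $k$ singular values above $z$. Multiplying by $z^k$, we get

$$
\Pi_j:=\prod_{i\le k}\max\{\sigma_i(T_j),\nu_{t_j}\}>(1+\varepsilon)\prod_{i\le k}\max\{\sigma_i(T_{j-1}),\nu_{t_j}\}\ge(1+\varepsilon)\Pi_{j-1}.
$$

Here $\Pi_0=\nu^k$, and the last step uses that $\nu_t$ is nondecreasing. Finally, $\Pi_m\le\prod_{i\le k}\max\{\sigma_i(X_n),\nu\}$. Taking logarithms gives (3.2).

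*Part (c).* Let $m=g_\Delta(s)$, which we may assume is positive. Put $\mu=(s_1\cdots s_m)^{1/m}$, so that $\mu^2>\Delta$.

We use the geometric mean decomposition [10], a case of Horn's theorem [9]. It states that there is a real upper triangular $m\times m$ matrix $T$ with singular values $s_1,\dots,s_m$ and every diagonal entry equal to $\mu$. Let $f_1,\dots,f_n$ be a uniformly random orthonormal system in $\mathbb R^d$, and set

$$
X_n=[f_1,\dots,f_n]\,\big(T\oplus\operatorname{diag}(s_{m+1},\dots,s_n)\big).
$$

Condition on the random bits of the algorithm. For $t\le m$, the space

$$
\mathcal L_t=\operatorname{span}(f_1,\dots,f_{t-1},\tilde x_1,\dots,\tilde x_{t-1})
$$

is determined by $f_1,\dots,f_{t-1}$. Let $P$ be the orthogonal projection onto it. Then $\operatorname{dist}(x_t,\mathcal L_t)^2=\mu^2(1-\|Pf_t\|^2)$.

Given $f_1,\dots,f_{t-1}$, the vector $f_t$ is uniform on the unit sphere of their orthogonal complement. The space $\mathcal L_t$ meets this complement in dimension at most $t-1$. Thus $\mathbb E\|Pf_t\|^2\le m/(d-m)$. By Markov's inequality and a union bound, $\operatorname{dist}(x_t,\mathcal L_t)^2>\Delta$ for all $t\le m$, except with probability at most

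$$
\frac{m^2}{(d-m)(1-\Delta/\mu^2)}.
$$

Outside this exceptional event, $\|X_n-\tilde X_n\|^2\le\Delta$ forces $\tilde x_t\notin\mathcal L_t$ for every $t\le m$. Then $\tilde x_1,\dots,\tilde x_m$ are linearly independent. ∎

### 6.6. Proof of Proposition 4.2

By (4.1), $\tilde C_t\preceq C_t$. The nondecreasing thresholds

$$
\Delta_t=\alpha+\max_{s\le t}\lambda_{\ell+1}(\tilde C_{s-1}+x_sx_s^T),\qquad\Delta_0=\alpha,
$$

therefore satisfy $\Delta_t\le\alpha+\sigma_{\ell+1}(X_t)^2$. We store $N_t=X_tY_t^T$ and $M_t=I+Y_tY_t^T$, and choose the codes so that

$$
\tilde C_t-N_tM_t^{-1}N_t^T\prec\Delta_tI.\tag{6.7}
$$

This holds at $t=0$. By (6.1), it implies the claimed error bound.

At time $t$, put

$$
B=N_{t-1}M_{t-1}^{-1/2},\qquad Z=[B,x_t],\qquad K=\Delta_tI-\tilde C_{t-1}+BB^T .
$$

By induction, $K\succ0$. The matrix $ZZ^T-K=\tilde C_{t-1}+x_tx_t^T-\Delta_tI$ has at most $\ell$ nonnegative eigenvalues. By congruence, $K^{-1/2}ZZ^TK^{-1/2}$ has at most $\ell$ eigenvalues that are at least one. So $Z^TK^{-1}Z$, which has order $\ell+1$, has an eigenvalue below one.

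The unit vectors $v=(v',v'')\in\mathbb R^\ell\times\mathbb R$ with $v^TZ^TK^{-1}Zv<1$ thus form a nonempty open subset of the sphere. Choose one with $v''\neq0$, and output

$$
y_t=-M_{t-1}^{1/2}\,v'/v'' .
$$

The matrix $J=[M_{t-1}^{1/2},y_t]$ has kernel $\mathbb Rv$, and we have $N_t=ZJ^T$ and $M_t=JJ^T$. Hence $N_tM_t^{-1}N_t^T=Z(I-vv^T)Z^T$. By (4.1),

$$
\Delta_tI-\tilde C_t+N_tM_t^{-1}N_t^T\succeq K-(Zv)(Zv)^T\succ0,
$$

which is (6.7).

Finally, $K$ differs from $\Delta_tI$ by a matrix of rank at most $r+\ell$ that is available in factored form. The step can therefore be carried out within the stated memory. ∎
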